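# The Price of Nonstationarity in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Automatic detrending promises that a forecaster can use many predictors without knowing how they trend. This paper determines how far that promise can be kept. Each of $n$ predictors is assumed to be sub-Gaussian over $T$ dates with a common variance bound $\Gamma\succeq I$, which is otherwise an arbitrary $T\times T$ matrix. Cointegration and feedback are unrestricted. Relative to $\ell_1$-bounded linear forecasts in the raw levels, the minimax cumulative excess log score has exact order $\mathcal C=\min_{k\le n}\{\log\det(I+\Gamma/k)+k\log n\}$, provided that $\mathcal C^{1+\delta}\le n\le e^T$. The same holds for squared error if the target and the one-step forecast variances implied by $\Gamma$ are bounded. A single procedure based on convex optimization attains this order for all $\Gamma$ at once, up to an additive $\log^2(nT)$. With a computationally inefficient forecaster, the upper bound extends to correctly specified Lipschitz functions of several linear indices. When $\Gamma$ comes from a linear process, the average excess log score can be made to vanish for all growing $n$ with $\log n=o(T)$ if and only if the transfer function is in the Smirnov class. This class admits unit roots of every order and frequency and excludes explosive roots.

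Keywords: Nonstationarity, Cointegration, High-Dimensional Forecasting, Automatic Detrending, Minimax Regret.

## 1 Introduction

Machine learning can improve macroeconomic forecasts (Medeiros et al., 2021), but its inputs are usually made stationary by hand. Xi (2023) proposes to replace each predictor instead by its residual from the regression of Hamilton (2018), and gives conditions under which LASSO and adaptive LASSO then select the correct variables. Hamilton, Ma and Xi (2026) develop the same idea for principal components. The attraction is that the researcher never has to decide what kind of nonstationarity is present.

Two questions remain. First, Xi's theory postulates that the target depends on the detrended series. If it depends on an equilibrium relation among the levels, detrending discards information. How much must any method lose when that relation is unknown? Second, the guarantees cover a list of processes, chiefly unit roots and polynomial trends. Which kinds of nonstationarity can be handled at all, and can one procedure handle all of them?

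I answer both questions for forecasters who compete with $\ell_1$-bounded linear combinations of the raw data, the class that underlies LASSO. Let the $T\times T$ matrix $\Gamma\succeq I$ be a sub-Gaussian variance bound for the path of every predictor, and define

$$G(k)=\log\det(I+\Gamma/k),\qquad \mathcal C(\Gamma)=\min_{k=1,\dots,n}\{G(k)+k\log n\}. \tag{1}$$

Section 2 introduces a procedure that detrends by a ridge regression run across series. Section 3 shows that in high dimensions $\mathcal C(\Gamma)$ is, up to constants, the smallest cumulative excess log score that any method can guarantee. The procedure attains this order without knowing $\Gamma$ when $\log n\le T^{1/3}$. Section 4 evaluates (1) in leading cases and derives a necessary and sufficient condition for learning from linear processes.

The closest econometric work studies penalized regression with unit roots or cointegration (Smeekes and Wijler, 2021; Lee, Shi and Gao, 2022; Mei and Shi, 2024; Chen, Liao, Mei and Shi, 2026). It obtains faster rates under exact sparsity, specified kinds of persistence, and conditions on the dependence across predictors. Ploberger and Phillips (2003) give log-determinant limits on forecasting trending data with a fixed number of parameters.

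In online learning, the regret on an $\ell_1$ ball is $O(X\sqrt{T\log n})$ for inputs bounded by $X$ (Gerchinovitz and Yu, 2014), and ridge forecasts have regret $O(n\log T)$ (Vovk, 2001). Neither bound is $o(T)$ for $n\ge T$ random walks. The bounds of Gerchinovitz (2013) tolerate large inputs, but they grow with the number of nonzero coefficients. Log-determinants are familiar from prediction with a known Gaussian-process prior (Seeger, Kakade and Foster, 2008). I know of no published result that gives matching bounds for an arbitrary $\Gamma$.

Several tools are borrowed. The forecasting step uses dual ascent (Shalev-Shwartz and Singer, 2007), and the detrending step uses the exponential potential of online load balancing (Aspnes et al., 1997). The lower bound is a second-moment argument of the kind used by Reeves, Xu and Zadik (2019). Other sources are credited where they are used.

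## 2 A Pooled Method for Detrending Variables

Throughout, $n,T\ge2$. The vector $z_t\in\mathbb R^n$ contains the predictors available when $y_t$ is forecast. The $T\times n$ matrix $Z$ has rows $z_t'$ and columns $Z_i$. Unmarked vector norms are Euclidean, and $e_t$ is the $t$th coordinate vector.

An example in the spirit of Engle and Granger (1987) shows what a fixed filter loses. Let $z_{1t}$ be a random walk, and let

$$z_{2t}=z_{1t}+m_t,\qquad y_t=z_{2t}-z_{1t}+u_t,$$

where $m_t$ and $u_t$ are independent standard normal white noises, independent of $z_1$. Hamilton's population cyclical component of each predictor is a finite distributed lag of its first difference. Given the latest $p$ differences of both predictors and $p$ lags of $y$, the values $m_{t-p},\dots,m_t$ are known only up to a common level. That level has conditional variance $1/(2p+1)$. Any learner confined to these inputs therefore loses at least $1/(2p+1)$ per period, however long the sample.

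The remedy is to keep the filter as close to the identity as the data allow. Call $F$ a *filter* if it is a lower triangular $T\times T$ matrix with positive diagonal. It is *real-time* if its $t$th row $f_t'$ depends only on $z_1,\dots,z_t$. Define the detrended data and their cumulative squares by

$$x_{it}=f_t'Z_i,\qquad V_{it}=\sum_{s\le t}x_{is}^2 .$$

Define the distortion of the filter by

$$\chi(f_t)=\|f_t\|^2-1-2\log f_{tt}\ \ge\ \|f_t-e_t\|^2,\qquad \chi(F)=\sum_t\chi(f_t). \tag{2}$$

The procedure has three steps. The first two depend on a tuning parameter $k\ge1$.

**Step 1: Detrending.** At date $t$, among vectors $f$ that vanish after coordinate $t$ and have a positive $t$th coordinate, let $f_t$ minimize the strictly convex function

$$\chi(f)+k\log\sum_{i=1}^n\exp\Big\{\frac{V_{i,t-1}+(f'Z_i)^2}{k^2}\Big\}. \tag{3}$$

By the first-order condition, $x_{it}$ is a rescaled residual from the regression

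$$\min_\phi\ \sum_{i=1}^n\omega_i\Big(z_{it}-\sum_{s<t}\phi_sz_{is}\Big)^2+k\|\phi\|^2,$$

with probability weights $\omega_i\propto\exp(V_{it}/k^2)$. As in Hamilton's method, each variable is regressed on its own past. Here the observations are the $n$ series, so the dynamics need not be stable over time.

**Step 2: Forecasting.** For scalars $g_t$ defined below, let $\alpha_t=\sum_{s\le t}g_sf_s$ and $S_{it}=\alpha_t'Z_i=\sum_{s\le t}g_sx_{is}$. Put

$$\Phi_t(g)=k\log\sum_{i=1}^n2\cosh\Big(\frac{S_{i,t-1}+gx_{it}}k\Big)e^{-2V_{it}/k^2},\qquad b_t=\sum_{s<t}f_{ts}(y_s-\alpha_{t-1,s}),$$

and let $\bar\Phi_t=\Phi_t(g_t)$, with $\bar\Phi_0=k\log 2n$.

For a target in $[-1,1]$, the *point forecast* $\hat y_t$ is the truncation to $[-1,1]$ of

$$p_t=\frac1{f_{tt}}\Big\{\frac{\Phi_t(2)-\Phi_t(-2)}4-b_t\Big\},$$

and $g_t=y_t-\hat y_t$. The first term in braces is an exponentially weighted forecast from the detrended predictors. The second uses the target's own past to restore what the filter removed.

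For an unrestricted target, let

$$\varphi_t(g)=\tfrac12g^2\|f_t\|^2+\Phi_t(g)-\bar\Phi_{t-1},\qquad \varphi_t^*(r)=\max_g\{gr-\varphi_t(g)\}.$$

The *density forecast* is $q_t(y)\propto\exp\{-\varphi_t^*(f_{tt}y+b_t)\}$, and $g_t$ is the maximizer at $r=f_{tt}y_t+b_t$.

**Step 3: Tuning.** Run Steps 1 and 2 for each $k=1,2,4,\dots$ up to $400nT$, with prior weights proportional to $1/k$. Combine densities by Bayes' rule. Combine point forecasts by exponential weights with learning rate $1/8$.

I call this the *automatic procedure*. At each date it solves $O(\log nT)$ convex programs in at most $T$ variables. Density forecasts also need one-dimensional maximization and integration.

## 3 Theoretical Results

### 3.1 Linear Benchmarks

The loss of a point forecast is $\ell_t=(y_t-\hat y_t)^2$. The loss of a density forecast is the log score $\ell_t=-2\log q_t(y_t)-\log2\pi$, which equals the squared error when $q_t$ is normal with unit variance. In both cases the regret relative to a linear forecast in the raw levels is

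$$\mathrm{Reg}(\beta)=\sum_{t=1}^T\ell_t-\|y-Z\beta\|^2,\qquad\|\beta\|_1\le1 .$$

All forecasts are out of sample, and no model is assumed for $y$. Every statement about point forecasts assumes $|y_t|\le1$. Other known bounds on $\beta$ or $y$ amount to a change of units.

#### 3.1.1 Assumptions

**Assumption (ENVELOPE).** *The matrix $\Gamma$ satisfies $\Gamma\succeq I$, and $E\cosh(a'Z_i)\le\exp(a'\Gamma a/2)$ for all $a\in\mathbb R^T$ and all $i$.*

For a Gaussian series with any mean, this holds when $EZ_iZ_i'\preceq\Gamma$. It concerns one series at a time, so it permits any factor structure, any cointegration, and any feedback from $y$ to later predictors. The condition $\Gamma\succeq I$ says that white noise is an admissible predictor.

Let $R^{\rm den}(\Gamma)$ and $R^{\rm pt}(\Gamma)$ be the minimax values of $E\,\mathrm{Reg}(\beta)$ for density and point forecasts. The infimum is over all forecasting rules, including rules that know $\Gamma$. The supremum is over $\|\beta\|_1\le1$ and all laws of $(y,Z)$ that satisfy ENVELOPE.

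The next two conditions are used only for lower bounds. Let $\Gamma_t$ be the leading $t\times t$ block of $\Gamma$. For real $k>0$ define

$$s_t(k)=\min_{a\in\mathbb R^t,\ a_t=1}a'(I+\Gamma_t/k)a,\qquad\text{so that}\qquad G(k)=\sum_t\log s_t(k). \tag{4}$$

This is the one-step forecast variance of a signal with covariance $\Gamma/k$ plus unit white noise.

**Assumption (DIMENSION).** *For some $\delta>0$, $\ \mathcal C(\Gamma)^{1+\delta}\le n\le e^T$.*

**Assumption (SCALE).** *For some $A$, $\ s_t(1)\le A$ for all $t$.*

DIMENSION makes the problem high-dimensional. SCALE bounds forecast variances and leaves the variances of the levels free to grow.

#### 3.1.2 Main Results

**Theorem 1 (The price of nonstationarity).** *For every $\Gamma\succeq I$:*

*(i) Both $R^{\rm den}(\Gamma)$ and $R^{\rm pt}(\Gamma)$ are at most $24\,\mathcal C(\Gamma)$.*

*(ii) Under DIMENSION, $R^{\rm den}(\Gamma)\ge c\,\mathcal C(\Gamma)$ for $T\ge T_0$.*

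*(iii) Under DIMENSION and SCALE, $R^{\rm pt}(\Gamma)\ge c\,\mathcal C(\Gamma)$ for $T\ge T_0$.*

*The constants $c>0$ and $T_0$ depend only on $\delta$ and, in (iii), on $A$.*

The two terms in (1) have a direct reading. Locating $\beta$ to the precision of an average of $k$ predictors costs $k\log n$. The remaining error is a trend with covariance at most $\Gamma/k$, and tracking it costs $G(k)$.

The lower bound in (ii) already holds in a correctly specified Gaussian regression with independent predictors. The one in (iii) holds for a target that is marginally i.i.d., so assuming a stationary target does not remove the price.

**Theorem 2 (Adaptation).** *There is an absolute constant $C$ such that the automatic procedure satisfies the following, for both kinds of forecast.*

*(i) For every $\Gamma$ for which ENVELOPE holds,*
$$E\max_{\|\beta\|_1\le1}\mathrm{Reg}(\beta)\le C\{\mathcal C(\Gamma)+\log^2(nT)\}.$$

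*(ii) For every data set, and every filter $F^*$ with $B=\max_i\|F^*Z_i\|\le nT$,*
$$\max_{\|\beta\|_1\le1}\mathrm{Reg}(\beta)\le C\{\chi(F^*)+(1+B)\log n\}.$$

Since $\Gamma\succeq I$ implies $\mathcal C(\Gamma)\ge\sqrt{T\log n}$, the term $\log^2(nT)$ is absorbed when $\log n\le T^{1/3}$. In that range, and under the conditions of Theorem 1, knowing the nature of the nonstationarity improves the worst-case regret by at most a constant factor. Part (ii) has no probabilistic assumption, and $F^*$ may be chosen with hindsight.

### 3.2 Nonlinear Benchmarks

The same detrending step serves for nonlinear models, such as neural networks with $r$ units in the first layer.

**Assumption (INDEX).** *The target is $y_t=h(\beta_1'z_t,\dots,\beta_r'z_t)+u_t$, where $\|\beta_j\|_1\le1$, $Eu_t^2<\infty$, and $E[u_t\mid z_1,\dots,z_t,y_1,\dots,y_{t-1}]=0$. The function $h$ belongs to a known class $\mathcal H$ of 1-Lipschitz functions on $\mathbb R^r$, which contains a finite $\varepsilon$-net of size $N(\varepsilon)$ in the supremum norm.*

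**Theorem 3.** *There is a density forecaster, depending only on $\mathcal H,\varepsilon,n$ and $T$, such that under ENVELOPE and INDEX,*
$$E\sum_t(\ell_t-u_t^2)\le Cr\{\mathcal C(\Gamma)+\log^2(nT)\}+2\log N(\varepsilon)+2T\varepsilon^2,$$
*where $C$ is an absolute constant.*

The indices need not be stationary. The last two terms are the usual cost of learning $h$, and the cost of nonstationarity is added to them. By the proof of Theorem 1(ii), the term $\mathcal C(\Gamma)$ is needed under DIMENSION even when $r=1$ and $h$ is the identity. This forecaster is a high-dimensional mixture, and I do not claim that it can be computed efficiently.

## 4 Forecasting with Integrated, Explosive and General Linear Processes

### 4.1 Leading Cases

The function $G$ is subadditive in $\Gamma$, and multiplying $\Gamma$ by $c\ge1$ multiplies $G$ by at most $c$. A panel that mixes finitely many kinds of series therefore costs at most the sum of their prices. Adding to $\Gamma$ a matrix of rank $m$ and norm $T^{O(1)}$ costs $O(m\log T)$. This covers polynomial trends, large initial values, and a few very large shocks at common dates.

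For a real power series $\psi(L)=\sum_{j\ge0}\psi_jL^j$, let $\Psi$ be the lower triangular matrix with entries $\psi_{t-s}$, and put $\Gamma_\psi=I+\Psi\Psi'$. This is an envelope for $\psi(L)\epsilon_t$ started at zero, with standard Gaussian shocks. A constant multiple of the random-walk envelope also covers autoregressive roots in $[0,1]$ and a bounded number of bounded level shifts at dates that differ across series.

**Corollary 1.** *Let $T$ be large and $n\le e^T$. In (i) and (ii), $R$ is either minimax regret.*

*(i) If $\psi=(1-L)^{-d}$ for a fixed $d>1/2$ and $n\ge T$, then $R(\Gamma_\psi)/T\asymp(\log n/T)^{1/(2d+1)}$.*

*(ii) If $\psi=(1-\rho L)^{-1}$ and $n\ge T^2$, then $R(\Gamma_\psi)/T\asymp(\rho-1)+(\log n/T)^{1/3}$, uniformly over $1\le\rho\le2$.*

*(iii) There is a sequence $\psi_j=\pm1$ for which $R^{\rm den}(\Gamma_\psi)/T$ is bounded away from zero whenever $n\ge T^2$.*

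The stationary exponent $1/2$ thus becomes $1/3$ for $I(1)$ predictors and $1/5$ for $I(2)$ predictors. With a fixed explosive root, no method is uniformly consistent. The process in (iii) has the same variance as a random walk at every date, so the growth of the variance does not decide whether learning is possible.

### 4.2 A Necessary and Sufficient Condition

Let $H^2$ be the space of power series with square-summable coefficients. A series $a\in H^2$ is *outer* if its polynomial multiples are dense in $H^2$. This is the property that makes a moving average fundamental. The *Smirnov class* consists of the ratios $b/a$ with $a,b\in H^2$ and $a$ outer.

**Theorem 4.** *For any real power series $\psi$, the following are equivalent.*

*(a) $R^{\rm den}(\Gamma_\psi)/T\to0$ for every sequence $n=n_T\to\infty$ with $\log n=o(T)$.*

*(b) $\psi$ belongs to the Smirnov class.*

*Under (b), the worst-case expected regret of the automatic procedure is $o(T)$ for both kinds of forecast whenever $n\to\infty$ and $\log n=o(\sqrt T)$.*

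Condition (b) asks for a representation $a(L)z_t=b(L)\epsilon_t$, possibly of infinite order, whose autoregressive part is fundamental. It holds for every ARIMA, seasonal and fractionally integrated process without explosive roots.

## 5 Conclusion

For high-dimensional $\ell_1$-bounded forecasting, the worst-case cost of nonstationarity is summarized by the single quantity (1). A pooled, penalized version of Hamilton's regression pays that cost, up to a constant factor and an additive $\log^2(nT)$, without being told how the predictors trend.

The optimality is over panels that share an envelope, and a particular panel can be easier than its class. An efficient algorithm for the nonlinear case and an empirical comparison with series-by-series detrending remain open.

## Appendix

## A Proofs

### A.1 Proofs of Theorem 1(i) and Theorem 2

All upper bounds go through the criterion

$$Q_k(F)=\chi(F)+\frac1k\max_iV_{iT}+k\log2n .$$

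**Lemma 1.** *For any real-time filter $F$ and any data, Step 2 gives $\mathrm{Reg}(\beta)\le4Q_k(F)$ for all $\|\beta\|_1\le1$.*

*Proof.* Let $D_t=\alpha_t'y-\frac12\|\alpha_t\|^2-\bar\Phi_t$. Then $D_0=-k\log2n$ and

$$D_t-D_{t-1}=g_t(f_{tt}y_t+b_t)-\varphi_t(g_t).$$

For each $i$ we have $|S_{iT}|\le\bar\Phi_T+2V_{iT}/k$. Hence

$$\tfrac12\|y-Z\beta\|^2\ge\alpha_T'(y-Z\beta)-\tfrac12\|\alpha_T\|^2\ge D_T-\tfrac2k\max_iV_{iT}.$$

It therefore suffices to prove

$$\ell_t\le2(D_t-D_{t-1})+4\chi(f_t). \tag{5}$$

Let $\nu$ be either standard normal or uniform on $\{-2,2\}$. In both cases $E\cosh(a+b\nu)\le\cosh(a)e^{2b^2}$, so Jensen's inequality gives

$$E_\nu\Phi_t(\nu)\le\bar\Phi_{t-1}. \tag{6}$$

*Point forecasts.* The convex function $\Phi_t$ lies below its chord on $[-2,2]$, and $|g_t|\le2$. By (6), $\Phi_t(g_t)-\bar\Phi_{t-1}\le g_t\{\Phi_t(2)-\Phi_t(-2)\}/4$. Truncation ensures that $g_t(y_t-p_t)\ge g_t^2$. Therefore

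$$D_t-D_{t-1}\ge f_{tt}g_t^2-\tfrac12g_t^2\|f_t\|^2=\tfrac12g_t^2(1-\|f_t-e_t\|^2)\ge\tfrac12\ell_t-2\chi(f_t).$$

*Density forecasts.* I use the transport argument of Talagrand (1996); see Mourtada (2023) for related bounds on normalizing constants. The function $\varphi_t^*$ is continuous and grows quadratically, so $N_t=\int e^{-\varphi_t^*}$ is finite. Let $J$ be the increasing $C^1$ map that carries the standard normal law to the density $e^{-\varphi_t^*}/N_t$. The change-of-variables formula and the definition of $\varphi_t^*$ give

$$\begin{aligned}\log N_t-\tfrac12\log2\pi&=\tfrac12g^2-\varphi_t^*(J(g))+\log J'(g)\\&\le\tfrac12g^2+\varphi_t(g)-gJ(g)+J'(g)-1 .\end{aligned}$$

Average over a standard normal $g$. Integration by parts cancels the two terms involving $J$, and (6) yields $2\log N_t-\log2\pi\le\|f_t\|^2-1$. Since $q_t(y_t)=f_{tt}e^{-(D_t-D_{t-1})}/N_t$, we obtain $\ell_t\le2(D_t-D_{t-1})+\chi(f_t)$. This proves (5). ∎

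**Lemma 2.** *Let $F$ be the filter of Step 1, let $F^*$ be any filter, and put $l_{it}=(f_t^{*\prime}Z_i)^2/k$. Then*

$$Q_k(F)\le\chi(F^*)+\sum_t\max_il_{it}+3k\log n. \tag{7}$$

*Suppose also that numbers $a_t\in[0,k/2]$ satisfy*

$$\sum_{t\in\mathcal I}l_{it}\le\sum_{t\in\mathcal I}a_t+\frac k{12}\quad\text{for all $i$ and all intervals of dates $\mathcal I$.} \tag{8}$$

*Then $Q_k(F)\le2\chi(F^*)+12\sum_ta_t+5k\log n$.*

*Proof.* Let $W_t=\sum_i\exp(V_{it}/k^2)$ and $U=\chi(F)+k\log(W_T/W_0)$. Then $Q_k(F)\le U+3k\log n$. Put $w_{it}=\exp(V_{i,t-1}/k^2)/W_{t-1}$. Comparing $f_t$ with $f_t^*$ in (3) and summing over $t$ gives

$$U\le\chi(F^*)+\sum_tk\log\sum_iw_{it}e^{l_{it}/k}.$$

This proves (7). Under (8) we have $l_{it}\le k$, so the $t$th term of the sum is at most $2\sum_iw_{it}l_{it}$.

Group the dates by the integer part of $\log(W_{t-1}/W_0)$. Since $W_t$ is nondecreasing, this produces at most $1+U/k$ intervals. If one of them, $\mathcal I$, ends at date $b$, then monotonicity of $V_{it}$ gives $w_{it}\le3w_{ib}$ for $t\in\mathcal I$. By (8),

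$$\sum_{t\in\mathcal I}\sum_iw_{it}l_{it}\le3\sum_{t\in\mathcal I}a_t+\frac k4 .$$

Summing over the intervals gives $U\le\chi(F^*)+6\sum_ta_t+(k+U)/2$. Solving for $U$ proves the claim. ∎

**Lemma 3.** *Assume ENVELOPE, and write $\mathcal C=\mathcal C(\Gamma)$.*

*(a) There are a deterministic filter $F^*$ and a value of $k$, depending only on $\Gamma$ and $n$, with $EQ_k(F^*)\le6\mathcal C$.*

*(b) For some $k$ in the grid of Step 3, the filter of Step 1 satisfies $EQ_k(F)\le C\{\mathcal C+\log^2(nT)\}$.*

*Proof.* For any $k\ge1$, let $F^*$ be the inverse of the lower Cholesky factor of $I+\Gamma/k$. Then $F^*(I+\Gamma/k)F^{*\prime}=I$. With $\mu_t=f_t^{*\prime}\Gamma f_t^*/k\in[0,1]$, it follows that

$$\chi(F^*)+\sum_t\mu_t=G(k).$$

Let $B$ consist of the rows of $F^*/\sqrt k$ in an interval $\mathcal I$, so that $\Sigma=B\Gamma B'\preceq I$. For an independent standard normal vector $\nu$, ENVELOPE gives

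$$E\exp\Big(\tfrac14\sum_{t\in\mathcal I}l_{it}\Big)=E\cosh\frac{\nu'BZ_i}{\sqrt2}\le\det(I-\Sigma/2)^{-1/2}\le\exp\Big(\tfrac12\sum_{t\in\mathcal I}\mu_t\Big). \tag{9}$$

Thus $E\max_i\sum_tl_{it}\le2\sum_t\mu_t+4\log n$. Taking $k=k^*$, the minimizer in (1), proves (a).

For (b), let $k$ be the least power of two that is at least $\max\{k^*,192\log(nT)\}$. By (9) and a union bound, (8) holds with $a_t=2\mu_t$ outside an event $\mathcal E$ of probability at most $nT^2e^{-k/48}\le(nT)^{-2}$. Inequality (9) also gives $El_{it}^2\le64$. By the Cauchy–Schwarz inequality, $E[1_{\mathcal E}\sum_{i,t}l_{it}]\le8$. Apply (7) on $\mathcal E$ and the second bound of Lemma 2 elsewhere. The result is

$$EQ_k(F)\le24G(k)+5k\log n+8 .$$

Since $G(k)\le G(k^*)$, this proves (b). ∎

*Proof of Theorem 1(i).* Combine Lemmas 1 and 3(a). ∎

*Proof of Theorem 2.* Each $k$ has prior weight at least $1/(2k)$. Bayes' rule therefore adds at most $2\log2k$ to its cumulative loss. Exponential weights add at most $8\log2k$, because $\exp\{-(y-\hat y)^2/8\}$ is concave in $\hat y$ for $y,\hat y\in[-1,1]$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). As $\log2k\le Q_k(F)$, the regret is at most $12Q_k(F)$ for every $k$ in the grid.

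Part (i) now follows from Lemma 3(b). For part (ii), apply Lemma 2 with $a_t=0$ and with $k$ the least power of two that is at least $\max\{1,4B\}$. ∎

### A.2 Proof of Theorem 1(ii) and (iii)

**Lemma 4.** *Let $k$ and $M$ be positive integers with $kM<n$, and put $\Delta=(2k/M)(e^{2G(k)/k}-1)$. Then*

$$R^{\rm den}\ge G(k)-\Delta,\qquad R^{\rm pt}\ge\frac1{12}\sum_t\Big(1-\frac1{s_t(k)}\Big)-\Delta .$$

*Proof.* Let $X$ consist of $kM$ independent $N(0,\Gamma)$ predictors, arranged in $k$ blocks of size $M$. Unused predictors are set to zero. A uniformly distributed index $\theta$ selects one predictor from each block. Let $\xi\sim N(0,\Gamma/k)$ be the average of the selected paths. Put $w=\xi+u$ and $\tilde w=\xi+\tilde u$, where $u$ and $\tilde u$ are independent $N(0,I)$ vectors. The worst-case regret is at least its average over $\theta$.

*An information bound.* Let $P$ be the law of $(X,w,\tilde w)$ averaged over $\theta$. Let $P_0$ have the same marginals, with $X$ independent of $(w,\tilde w)$. I claim that

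$$2\,\mathrm{KL}(P\|P_0)\le\Delta. \tag{10}$$

The likelihood ratio $\Lambda_\theta=dP_\theta/dP_0$ depends only on $\xi$ and on $(w+\tilde w)/\sqrt2$, which equals $\sqrt2\xi$ plus standard noise. Let $\lambda_j$ be the eigenvalues of $2\Gamma/k$. In the eigenbasis, $\Lambda_\theta$ is a product of bivariate normal density ratios with squared correlations $\rho_j^2=\lambda_j/(1+\lambda_j)$.

Mehler's formula writes each ratio as $\sum_m\rho_j^m\mathsf h_m(a)\mathsf h_m(b)$, where $a$ and $b$ are the standardized coordinates and $\mathsf h_m$ are the orthonormal Hermite polynomials. If $\theta$ and $\theta'$ agree in a fraction $\omega$ of the blocks, the corresponding coordinates of their averages have correlation $\omega$. Hence

$$E_0\Lambda_\theta\Lambda_{\theta'}=\prod_j(1-\omega\rho_j^2)^{-1}\le\prod_j(1+\lambda_j)^\omega\le e^{2\omega G(k)}.$$

The first inequality uses convexity of $-\log(1-\omega\rho_j^2)$ in $\omega$. For independent $\theta$ and $\theta'$, the count $k\omega$ is binomial with parameters $k$ and $1/M$. Therefore

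$$\mathrm{KL}(P\|P_0)\le\log E_0\Big(\frac{dP}{dP_0}\Big)^2\le k\log\Big(1+\frac{e^{2G(k)/k}-1}M\Big),$$

which proves (10).

*Density forecasts.* Take $y=w$. The benchmark $\xi$ has expected loss $T$. Given $X$, the product $\prod_tq_t$ is a density for $w$. Its expected negative logarithm is at least the conditional entropy of $w$ given $X$. By (10), twice that entropy is at least $T\log(2\pi e)+G(k)-\Delta$. This proves the first bound.

*Point forecasts.* Define

$$\hat\xi_t=E[\xi_t\mid\tilde w_1,\dots,\tilde w_t,w_1,\dots,w_{t-1}],\qquad m_t=\xi_t-\hat\xi_t,\qquad v_t=Em_t^2 .$$

The linear map defining $\hat\xi$ does not depend on $\theta$. Conditioning on $\tilde w_t$ alone shows that $v_t\le1$. Conditioning additionally on $w_t$ shows that

$$v_t\ge\tfrac12\{1-1/s_t(k/2)\}\ge\tfrac12\{1-1/s_t(k)\}.$$

The innovations $\eta_t=w_t-\hat\xi_t=m_t+u_t$ are independent normals with variances $1+v_t\le2$. Take $y_t=\mathrm{sign}(\eta_t)$, which is an i.i.d. sequence.

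Add $\hat\xi/4$ as one more predictor. Since $\hat\xi=\xi-\eta+u$ is centered Gaussian with covariance at most $3(\Gamma/k+3I)\preceq12\Gamma$, ENVELOPE holds. The forecast $m_t/5$ has coefficients of $\ell_1$ norm one. Because $Ey_tm_t=v_t\sqrt{2/\{\pi(1+v_t)\}}\ge v_t/\sqrt\pi$, its expected loss at date $t$ is at most

$$1-\frac{2v_t}{5\sqrt\pi}+\frac{v_t}{25}\le1-\frac{v_t}6 .$$

The information available to a forecaster at date $t$ is contained in $\mathcal G_t=\sigma(X,\tilde w_1,\dots,\tilde w_t,w_1,\dots,w_{t-1})$. Under $P_0$, $y_t$ is a fair sign given $\mathcal G_t$. The chain rule for relative entropy and Pinsker's inequality give

$$\sum_tE_P\big(E_P[y_t\mid\mathcal G_t]\big)^2\le2\,\mathrm{KL}(P\|P_0)\le\Delta.$$

Every forecaster therefore has expected loss at least $T-\Delta$. Subtracting the benchmark's loss proves the second bound. ∎

*Proof of Theorem 1(ii) and (iii).* Put $\gamma=\delta/\{4(1+\delta)\}$. Let $k$ be the least positive integer with $G(k)\le\gamma k\log n$. Since $G(1)\ge T\log2>\gamma\log n$, we have $k\ge2$. The function $G$ is concave in $1/k$ and vanishes at $1/k=0$, so

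$$G(k)\ge\tfrac12G(k-1)\ge\tfrac\gamma4k\log n. \tag{11}$$

The integer $\lceil\mathcal C/(\gamma\log n)\rceil$ is at least $k^*$, and so it satisfies the inequality that defines $k$. Hence $k\le3\mathcal C/\gamma\le3n^{1-4\gamma}/\gamma$. Also $n\ge\mathcal C\ge\sqrt{T\log2}$, so $n$ is large when $T$ is.

For large $T$ we thus have $k\le n/4$, and (11) gives $G(k)\ge\mathcal C/(1+4/\gamma)$. Take $M=\lfloor(n-1)/k\rfloor\ge\gamma n^{4\gamma}/6$. The inequality $e^x-1\le xe^x$ yields

$$\Delta\le4G(k)n^{2\gamma}/M\le24\gamma^{-1}n^{-2\gamma}G(k).$$

Lemma 4 now proves (ii). Under SCALE, $1\le s_t(k)\le A$ and so $1-1/s_t(k)\ge A^{-1}\log s_t(k)$. This proves (iii). ∎

### A.3 Proof of Theorem 3

Fix $k$ and let $F$ be the filter of Step 1. An expert is a collection $\vartheta=(\tilde h,(\tilde\beta_j,\zeta_j)_{j\le r})$. Under the prior $\Pi$ its components are independent:

- $\tilde h$ is uniform on the $\varepsilon$-net;
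- $\tilde\beta_j$ is the average of $k$ uniform draws from the $2n$ vertices of the $\ell_1$ ball;
- $\zeta_j\sim N(0,I_T)$.

The expert forms the $r$ index paths $Z\tilde\beta_j+(F^{-1}-I)\zeta_j$ and applies $\tilde h$ to their date-$t$ values. This gives a forecast $m_t(\vartheta)$ that is available in real time.

Use the Bayes mixture of the densities $N(m_t(\vartheta),1)$. By Jensen's inequality, for every law $\Pi'$, even one that depends on the data,

$$\sum_t\ell_t\le E_{\Pi'}\|y-m(\vartheta)\|^2+2\,\mathrm{KL}(\Pi'\|\Pi). \tag{12}$$

Choose $\Pi'$ as follows. Fix $\tilde h$ within $\varepsilon$ of $h$. Following Maurey's sampling argument (Pisier, 1981), draw the vertices of $\tilde\beta_j$ independently with mean $\beta_j$. Then $\delta_j=Z(\beta_j-\tilde\beta_j)$ satisfies $E_{\Pi'}\|F\delta_j\|^2\le\max_iV_{iT}/k$. Finally, set $\zeta_j=F(\delta_j+\nu_j)$ with independent $\nu_j\sim N(0,I)$. Since

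$$2\,\mathrm{KL}\big(N(F\delta_j,FF')\,\|\,N(0,I)\big)=\|F\delta_j\|^2+\chi(F),$$

the last term of (12) is at most $2\log N(\varepsilon)+2rQ_k(F)$.

Under $\Pi'$, the $j$th index path equals $Z\beta_j-F\delta_j+(I-F)\nu_j$. By (2), its expected squared distance from $Z\beta_j$ is at most $Q_k(F)$. Its date-$t$ value depends only on $z_1,\dots,z_t$ and on auxiliary draws that are independent of the data. The cross terms with $u_t$ in (12) therefore have mean zero. The Lipschitz condition gives

$$E\sum_t(\ell_t-u_t^2)\le2T\varepsilon^2+2\log N(\varepsilon)+4r\,EQ_k(F).$$

Mix over $k$ as in Step 3 and apply Lemma 3(b). ∎

### A.4 Proofs of Corollary 1 and Theorem 4

For a power series $a$, let $\|a\|$ be its $H^2$ norm and $\|a\|_t$ the norm of its first $t$ coefficients. For $\Gamma_\psi$, reversing the order of the coordinates in (4) gives

$$s_t(k)=\min_{a(0)=1}\big\{(1+1/k)\|a\|_t^2+\|a\psi\|_t^2/k\big\}. \tag{13}$$

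*Proof of Corollary 1.* (i) Constants may depend on $d$. Put $H=k^{1/(2d)}$, $\lambda=1-1/H$, and $a=\{(1-L)/(1-\lambda L)\}^d$. On the unit circle, $|a|\le\{2/(1+\lambda)\}^d\le1+C/H$. Also

$$\|a\psi\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-\lambda e^{ix}|^{-2d}dx\le CH^{2d-1}.$$

Thus $s_t(k)\le1+C/H$, which also verifies SCALE.

For the reverse bound, let $t\ge m=\lceil H\rceil$. Apply the leading $t\times t$ block of $\Psi$ to the unit vector that is constant on the last $m$ dates and zero elsewhere, and call the result $v$. Then $vv'\preceq\Gamma_t$, $\|v\|^2\le mv_t^2$, and $v_t^2\ge cm^{2d-1}$. By (4),

$$s_t(k)\ge\frac{k+\|v\|^2}{k+\|v\|^2-v_t^2}\ge1+\frac{v_t^2}{k+mv_t^2}\ge1+\frac cH. \tag{14}$$

Hence $G(k)\asymp Tk^{-1/(2d)}$ whenever $m\le T/2$. The two terms of (1) are monotone in $k$ and balance at $k\asymp(T/\log n)^{2d/(2d+1)}$. It follows that $\mathcal C\asymp T(\log n/T)^{1/(2d+1)}$. DIMENSION holds with $\delta=1/(4d)$ for large $T$, and Theorem 1 applies.

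(ii) Take $a=(1-\rho L)/(1-\lambda L)$ with $1-\lambda=1/H=\max\{\rho-1,k^{-1/2}\}$. Then $\|a\|^2\le1+4/H$ and $\|a\psi\|^2\le H$, so $s_t(k)\le1+C/H$. This gives the upper bound on $\mathcal C$, together with SCALE and DIMENSION.

Inequality (14) holds as in the case $d=1$, because $\psi_j\ge1$. In addition, the last diagonal entry of $\Gamma_\psi$ exceeds $\rho^{2T-2}$, so $G(k)\ge2(T-1)\log\rho-\log k$. These two bounds give the matching lower bound on $\mathcal C$.

(iii) Rudin (1959) constructs signs with $|\sum_{j<T}\psi_je^{ijx}|\le5\sqrt T$ for all $T$ and $x$. The eigenvalues of $\Psi\Psi'$ are then at most $25T$, and their sum is at least $T^2/2$. Concavity of the logarithm gives $G(k)\ge(T/50)\log(1+25T/k)$. Hence $cT\le\mathcal C\le CT\log T$, and Theorem 1(ii) applies. ∎

*Proof of Theorem 4.* Define

$$s^*=\inf\{\|a\|^2:\ a(0)=1,\ a\in H^2,\ a\psi\in H^2\}\in[1,\infty].$$

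Because $\psi$ is real, taking real parts shows that the infimum is the same over real and complex coefficients.

First I show that $s^*=1$ if and only if (b) holds. This is essentially the characterization of densely defined multiplication operators in Sarason (2008). The case $\psi=0$ is trivial. If $\psi=b/a$ with $a$ outer, choose polynomials $p_j$ with $p_ja\to1$ in $H^2$. After normalization at zero these products are admissible, so $s^*=1$.

Conversely, suppose that admissible $a_j$ satisfy $\|a_j\|\to1$. Then $\psi$ is a ratio of $H^2$ functions. By inner–outer factorization (Duren, 1970), we can write $\psi=b/a$ with $a,b\in H^2$ having no common inner factor. The identity $a_jb=a\cdot(a_j\psi)$ shows that the inner factor $\Theta$ of $a$ divides every $a_j$. Thus $1=|a_j(0)|\le|\Theta(0)|\,\|a_j\|$. It follows that $\Theta$ is constant, and $a$ is outer by Beurling's theorem.

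Suppose now that $s^*=1$, and fix $\varepsilon>0$. By (13), there is a $k$ with $s_t(k)\le1+\varepsilon$ for all $t$. Once $n\ge k$, we have $\mathcal C/T\le\varepsilon+k\log n/T$. Theorem 1(i) gives (a), and Theorem 2(i) gives the claim about the automatic procedure.

Suppose instead that $s^*>1$, and fix $0<c<\log s^*$. For each $k$, the sequence $s_t(k)$ is nondecreasing in $t$. If it is bounded, the minimizers in (13) have a coefficientwise limit point. By Fatou's lemma, that point is admissible and has squared norm at most $\lim_ts_t(k)$. In every case, then, $\lim_ts_t(k)\ge s^*$, and $G(k)\ge cT$ for all large $T$.

Choose integers $k_T\to\infty$, with $k_T\le\sqrt T$, slowly enough that $G(k_T)\ge cT$ for large $T$. By continuity, for large $T$ there is $\lambda\in(0,1]$ such that the smaller envelope $I+\lambda\Psi\Psi'$ has $G(k_T)=cT$ exactly. Apply Lemma 4 to that envelope, with $M=\lceil e^{2cT/k_T}\rceil$ and $n=k_TM+1$. Then $n\to\infty$ and $\log n=o(T)$, while

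$$R^{\rm den}(\Gamma_\psi)\ge cT-2k_T .$$

So (a) fails. ∎
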